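\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expectation}{\mathop{\mathbb{E}}}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\bminrank}{bminrk}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{{\bf Two Rounds Suffice for Exact Quantum Promise Equality, up to a Subexponential Overhead}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the promise equality problem of a graph, two parties hold vertices that are equal or adjacent and must decide, without error, which is the case.
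Its quantum one-round complexity is given by the orthogonality dimension, and a second round is known to give exponential savings on some graphs.
We prove that further rounds never give another exponential saving.
In the model without prior entanglement, every exact protocol with $q$ qubits and any number of rounds can be replaced by an exact two-round protocol with $2^{O(\sqrt{q \log q})}$ qubits.
The new protocol is built from a three-query locally decodable code and a low-rank real matrix with unit diagonal and bounded entries that vanishes on the edges.
As applications, we distinguish Hamming distance $0$ from any prescribed positive distance between $n$-bit strings, exactly and in two rounds, with $n^{o(1)}$ qubits, and we show that an unbounded ratio between the two-round and the unrestricted complexities would rule out binary linear three-query locally decodable codes of polynomial length.
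\end{abstract}

\section{Introduction}

In the {\em promise equality problem} of a graph $G=(V,E)$, Alice holds a vertex $x$, Bob holds a vertex $y$ that is equal or adjacent to $x$, and they have to decide whether $x=y$.
We study {\em exact} quantum protocols, those that are correct with probability $1$ on every such pair.
The parties share no prior entanglement, a round consists of a single message, and the receiver of the last message gives the answer.
Let $Q_r(G)$ be the least total number of qubits sent by an exact protocol with at most $r$ rounds, and let $Q(G) = \min_r Q_r(G)$.
Throughout, the graph of a promise equality problem is finite and simple and has at least one edge.

The one-round complexity is a familiar graph parameter.
The orthogonality dimension $\xi_\Fset(G)$, for $\Fset \in \{\R,\C\}$, is the least $t$ such that the vertices can be mapped to unit vectors in $\Fset^t$ with distinct non-adjacent vertices going to orthogonal vectors. This notion goes back to Lov\'asz~\cite{Lovasz79}.
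De Wolf~\cite{deWolf} proved that $Q_1(G) = \lceil \log_2 \xi_\C(\overline{G}) \rceil$, whereas the classical one-round complexity is $\lceil \log_2 \chi(G) \rceil$.
Haviv~\cite{Haviv19} used the Borsuk-Ulam theorem to determine $Q_1$ for Kneser graphs up to an additive $1$.
He also gave a topological bound on the minrank parameter of Haemers~\cite{Haemers81}, which was later strengthened by Alishahi and Meunier~\cite{AM21}.
Lower bounds on the real minrank apply to protocols with any number of rounds (see Lemma~\ref{lemma:rank}), so on Kneser graphs interaction saves at most a constant factor.

For general graphs the role of interaction was studied by Bri\"et, Buhrman, Leung, Piovesan, and Speelman~\cite{BBLPS15} (see also~\cite{BZ17}).
They showed that classically it is of no help.
In contrast, for the graph on $\{0,1\}^n$ that joins strings at Hamming distance $n/4$, with $n$ divisible by $8$, they proved that $Q_1 = \Omega(n)$ and $Q_2 = O(\log n)$.
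They regarded the sequence
\[ Q_1(G) \geq Q_2(G) \geq Q_3(G) \geq \cdots \geq Q(G) \]
as a hierarchy of quantum analogues of the chromatic number.
Their separation raises two questions. Do exponential gaps also occur higher in the hierarchy? And which graph parameter replaces the orthogonality dimension once interaction is allowed?

For unrestricted communication problems there is an exponential gap at every fixed number of rounds~\cite{KNTZ07}.
For promise equality problems, the only general bound on $Q_2$ in terms of $Q$ that we know of is the exponential one, $Q_2(G) \leq Q_1(G) \leq 2^{O(Q(G))}$, which comes from the classical simulation of quantum protocols (see~\cite{Kremer95} and Remark~\ref{remark:entries}).

\subsection{Two-Round Protocols from Low-Rank Matrices}

We answer the first question negatively.

\begin{theorem}\label{thm:rounds}
For every graph $G$ and every integer $q \geq 2$, if $Q(G) \leq q$ then
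\[ Q_2(G) \leq 2^{O(\sqrt{q \log q})}. \]
\end{theorem}
\noindent
In particular, a promise equality problem that can be solved exactly with $O(\log n)$ qubits can be solved exactly in two rounds with $n^{o(1)}$ qubits.
By the example of~\cite{BBLPS15}, two rounds cannot be replaced here by one.

The proof does not simulate the given protocol. It uses only the rank and the size of the entries of its matrix of acceptance probabilities. This leads to the following variant of the minrank.

\begin{definition}\label{def:bminrk}
The {\em bounded minrank} of a graph $G=(V,E)$, denoted by $\bminrank(G)$, is the least rank of a matrix $M \in [-1,1]^{V \times V}$ that has ones on the diagonal and satisfies $M_{x,y}=0$ for all distinct non-adjacent $x$ and $y$.
\end{definition}
\noindent
Allowing arbitrary real entries off the diagonal gives $\minrank_\R(G)$, and requiring $M$ to be positive semidefinite gives $\xi_\R(G)$. Hence $\minrank_\R(G) \leq \bminrank(G) \leq \xi_\R(G)$.

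Our main result turns such matrices into protocols. It tolerates entries as large as the bound on the rank.

\begin{theorem}\label{thm:main}
Let $G=(V,E)$ be a graph and let $D \geq 3$.
Suppose that a matrix $M \in [-D,D]^{V \times V}$ of rank at most $D$ has ones on the diagonal and satisfies $M_{x,y}=0$ for all adjacent $x$ and $y$. Then,
\[ Q_2(G) \leq \exp \big ( O(\sqrt{\log D \log \log D}) \big ).\]
\end{theorem}
\noindent
Together with the standard rank lower bound, this answers the second question up to a subexponential loss:
\[ \tfrac{1}{2} \log_2 \bminrank(\overline{G}) ~\leq~ Q(G) ~\leq~ Q_2(G) ~\leq~ \bminrank(\overline{G})^{o(1)},\]
where the $o(1)$ term tends to zero as the bounded minrank grows.
Some restriction on the entries is necessary (see Remark~\ref{remark:entries}).
We do not determine whether $Q_2$ is polynomially bounded in terms of $Q$.

The idea of the proof is to cancel the error of a quantum fingerprint exactly.
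Fingerprinting~\cite{BCWW01} assigns unit vectors $\beta_x$ to the inputs so that the overlaps $\langle \beta_x,\beta_y \rangle$ are small for $x \neq y$, with no control over their precise values.
The quantity $(1-M_{x,y}) \cdot \langle \beta_x,\beta_y \rangle$ vanishes on equal inputs and coincides with the unwanted overlap on adjacent ones, so Bob would like to measure it and subtract it.
The difficulty is to do so with an observable of constant norm.
We take the fingerprints from a three-query locally decodable code. Two queries of the decoder are made to Alice's state, and Bob answers the third from his own input.
Two queries on their own can decode very little, and this forces the observables associated with different message bits to be nearly equal. The linear combination of them that Bob needs therefore nearly cancels.

Several ingredients come from earlier work.
The codes are those of Efremenko~\cite{Efremenko12}, which build on results of Yekhanin~\cite{Yekhanin08} and Grolmusz~\cite{Grolmusz00}.
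Answering two queries from one quantum state is an idea of Kerenidis and de Wolf~\cite{KdW04}. Our use of matrix concentration follows the analytic proofs of their lower bound for two-query codes (see~\cite{BRdW08,BDG19}).
The final step of the protocol is a variant of the reflection used in~\cite{BBLPS15}.
Efremenko's codes and the underlying matching vectors have also been applied to tensor norms~\cite{BNR12}, to conditional disclosure of secrets~\cite{LVW17}, and, through the latter, to non-local quantum computation~\cite{ABMSV24}.

\subsection{Applications}

We give one application to a concrete family of problems and one to coding theory.

\subsubsection{Prescribed Hamming Distances}

For a nonempty set $S \subseteq [n]$, let $H(n,S)$ be the graph on $\{0,1\}^n$ in which two strings are adjacent if their Hamming distance lies in $S$.
The case $S=\{n/2\}$ is the distributed Deutsch-Jozsa problem of Buhrman, Cleve, and Wigderson~\cite{BCW98}, and the case $S=\{n/4\}$ is the example of~\cite{BBLPS15}.

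For a single distance $d$ there are two standard protocols.
A distributed exact Grover search~\cite{BCW98,BHMT02,BBLPS15} uses $O(\sqrt{n/d} \cdot \log n)$ qubits in $O(\sqrt{n/d})$ rounds, and a greedy coloring uses $O(d \log n)$ bits.
For even $d$ close to $n^{1/3}$ both bounds are polynomial in $n$, and we know of no earlier subpolynomial bound, even with unlimited interaction.

\begin{theorem}\label{thm:Hamming}
For every $n \geq 3$ and every nonempty set $S \subseteq [n]$,
\[ Q_2(H(n,S)) \leq |S| \cdot \exp \big ( O(\sqrt{\log n \log \log n}) \big ).\]
\end{theorem}
\noindent
The linear dependence on $|S|$ cannot be improved in general, as $Q(H(n,[s])) \geq s/2$.
For comparison, padding the example of~\cite{BBLPS15} with zeros shows that one round requires $\Omega(d)$ qubits for every single even distance $d \leq n/4$.

\subsubsection{Locally Decodable Codes}

The cost of our protocol is logarithmic in the length of the code that it uses, so shorter codes would improve Theorem~\ref{thm:rounds}.
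Codes of polynomial length would collapse the hierarchy to its second level up to a constant factor (see Section~\ref{sec:codes} for the definition).

\begin{theorem}\label{thm:barrier}
Suppose that for some constants $a>0$ and $0<\delta<1$ and for every $k \geq 1$, there is a binary linear $(3,\delta)$-locally decodable code of dimension $k$ and length at most $(2k)^a$.
Then for all graphs $G$,
\[ Q_2(G) = \Theta(Q(G)) = \Theta(\log \bminrank(\overline{G})),\]
with constants that depend only on $a$ and $\delta$.
\end{theorem}
\noindent
Thus a family of graphs on which $Q_2/Q$ is unbounded, however slowly it grows, would give a superpolynomial lower bound on the length of these codes.
The strongest lower bound that we know of is nearly cubic~\cite{AGKM23}.

\subsection{Outline}
Section~\ref{sec:preliminaries} collects the facts that we need about quantum protocols, locally decodable codes, and random matrices.
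Section~\ref{sec:protocol} constructs the two-round protocol and proves Theorems~\ref{thm:rounds} and~\ref{thm:main}.
Section~\ref{sec:applications} derives Theorems~\ref{thm:Hamming} and~\ref{thm:barrier}.

\section{Preliminaries}\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. The all-ones matrix is denoted by $J$.

\subsection{Quantum Protocols}

The following lower bound is a standard consequence of the work of Yao~\cite{Yao93} and Kremer~\cite{Kremer95}.

\begin{lemma}\label{lemma:rank}
For every graph $G$, $\bminrank(\overline{G}) \leq 4^{Q(G)}$.
\end{lemma}

\begin{proof}
Take an exact protocol with $q = Q(G)$ qubits and defer its measurements to the end.
By~\cite{Yao93,Kremer95}, its final state on any pair $(x,y) \in V \times V$ has the form $\sum_{i \in \{0,1\}^q} a_i(x) \otimes b_i(y)$.
Suppose that Bob gives the answer, by measuring a projection $\Pi_y$ (the other case is symmetric).
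The probability of the answer ``equal'' is
\[ M_{x,y} = \sum_{i,j \in \{0,1\}^q} \langle a_i(x),a_j(x) \rangle \cdot \langle b_i(y), \Pi_y b_j(y) \rangle.\]
The real matrix $M$ therefore has rank at most $4^q$. Its entries lie in $[0,1]$, and they equal $1$ on the diagonal and $0$ on adjacent pairs.
\end{proof}

Our protocols will have the following form.

\begin{lemma}\label{lemma:protocol}
Let $G=(V,E)$ be a graph. Suppose that every $x \in V$ is assigned a unit vector $\Psi_x \in \R^T$ and a symmetric matrix $U_x \in \R^{T \times T}$ with $\|U_x\| \leq 1$, so that $\langle \Psi_x, U_y \Psi_x \rangle$ is $1$ when $x=y$ and $0$ when $x$ and $y$ are adjacent.
Then $Q_2(G) \leq 2 \lceil \log_2 T \rceil +1$.
\end{lemma}

\begin{proof}
Alice sends the state $\Psi_x$. Bob applies the isometry
\[ v \mapsto U_y v \otimes |0\rangle + (I-U_y^2)^{1/2} v \otimes |1\rangle \]
and returns the result. Alice measures the projection onto $\Psi_x \otimes |0\rangle$ and answers ``equal'' if it succeeds. This happens with probability $\langle \Psi_x, U_y \Psi_x \rangle^2$.
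\end{proof}

\subsection{Three-Query Codes}\label{sec:codes}

We work with locally decodable codes in the following combinatorial form.

\begin{definition}\label{def:code}
For $0<\delta \leq 1$, a {\em $(k,\ell,\delta)$-code} is a map $C:\{\pm 1\}^k \rightarrow \{\pm 1\}^\ell$ together with sets $T_1,\ldots,T_k \subseteq [\ell]^3$, each of size at least $\delta \ell$, such that for every $j \in [k]$,
\begin{enumerate}
  \item any two distinct triples of $T_j$ differ in each of the three positions, and
  \item $C(z)_s \cdot C(z)_t \cdot C(z)_u = z_j$ for all $(s,t,u) \in T_j$ and $z \in \{\pm 1\}^k$.
\end{enumerate}
\end{definition}

The next theorem states the two ingredients of Efremenko's construction. The first is derived in~\cite{Efremenko12} from the set systems of Grolmusz~\cite{Grolmusz00}.

\begin{theorem}[\cite{Efremenko12,Grolmusz00}]\label{thm:Efremenko}
Let $\Sigma = \{1,147,365\} \subseteq \Z_{511}$.
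\begin{enumerate}
  \item For every $k \geq 3$ there are $h \leq \exp(O(\sqrt{\log k \log \log k}))$ and $v_1,\ldots,v_k \in \Z_{511}^h$ such that $\langle v_i,v_i \rangle = 0$ for all $i$ and $\langle v_i,v_j \rangle \in \Sigma$ for all $i \neq j$.
  \item There are an element $\gamma \in \Fset_{512}$ of order $511$ and a polynomial $p(X) = \sum_{a=1}^{3} p_a X^{d_a}$ with nonzero coefficients in $\Fset_{512}$, such that $p(1)=1$ and $p(\gamma^\sigma)=0$ for all $\sigma \in \Sigma$.
\end{enumerate}
\end{theorem}

We check that the resulting code, made binary by the trace map, fits Definition~\ref{def:code}.

\begin{lemma}\label{lemma:Efremenko}
For every $k \geq 3$ there is a $(k,\ell,\frac{1}{2})$-code with $\log \ell \leq \exp(O(\sqrt{\log k \log \log k}))$.
\end{lemma}

\begin{proof}
Write a message as $z_i = (-1)^{\zeta_i}$ with $\zeta \in \Fset_2^k$, and for $w \in \Z_{511}^h$ put $f(w) = \sum_{i} \zeta_i \gamma^{\langle v_i,w \rangle}$.
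For every $j$ and $w$,
\begin{equation}\label{eq:decode}
\sum_{a=1}^{3} p_a f(w+d_a v_j) = \sum_{i=1}^{k} \zeta_i \gamma^{\langle v_i,w \rangle} p(\gamma^{\langle v_i,v_j \rangle}) = \zeta_j \gamma^{\langle v_j,w \rangle}.
\end{equation}
Index the coordinates of the code by the $\ell = 512 \cdot 511^h$ pairs $(w,\lambda) \in \Z_{511}^h \times \Fset_{512}$, and define $C(z)_{(w,\lambda)} = (-1)^{\Tr(\lambda f(w))}$, where $\Tr$ is the trace from $\Fset_{512}$ to $\Fset_2$.
Exactly half of the pairs $(w,\lambda)$ satisfy $\Tr(\lambda \gamma^{\langle v_j,w \rangle})=1$. For each of them, put in $T_j$ the triple whose $a$th entry is $(w+d_a v_j,\lambda p_a)$.
Each entry determines $(w,\lambda)$, which gives the first condition of Definition~\ref{def:code}. The second follows by multiplying~\eqref{eq:decode} by $\lambda$ and taking the trace.
\end{proof}

A linear map from $\Fset_2^k$ to $\Fset_2^\ell$ is {\em $(3,\delta)$-locally decodable} if for every $j \in [k]$ there is a randomized decoder with the following property. Given any word within distance $\delta \ell$ of the encoding of any message, it reads at most three coordinates and outputs the $j$th message bit with probability greater than $1/2$.
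The following claim, which is needed only for Theorem~\ref{thm:barrier}, is the linear case of an argument of Katz and Trevisan.

\begin{claim}[\cite{KT00}]\label{claim:KT}
If there is a binary linear $(3,\delta)$-locally decodable code of dimension $k$ and length $\ell$, then there is a $(k,3\ell,\delta/9)$-code.
\end{claim}

\begin{proof}
Fix $j$, and take a maximal family of pairwise disjoint sets, each consisting of at most three coordinates whose sum is identically the $j$th message bit.
Encode a uniformly random message and replace all the coordinates covered by the family with zeros.
By maximality, no three of the other coordinates span the $j$th bit. That bit is therefore uniform given the decoder's coins and the answers to its queries, so the decoder succeeds with probability exactly $1/2$.
It follows that the family covers more than $\delta \ell$ coordinates, and thus has more than $\delta \ell/3$ sets.
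Now append $2\ell$ coordinates that are always zero, use them to extend the sets of each family to disjoint triples, and pass to $\pm 1$ notation.
\end{proof}

\subsection{Matrix Concentration}

We use the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp12}. The version below is obtained by applying it to self-adjoint dilations.

\begin{theorem}[\cite{Tropp12}]\label{thm:Hoeffding}
Let $X_1,\ldots,X_k$ be independent random real $\ell \times \ell$ matrices with mean zero and norm at most $1$. Then for every $\tau>0$,
\[ \Pr \Big [ \Big \| \sum_{j=1}^{k} X_j \Big \| \geq \tau \Big ] \leq 2\ell \cdot \exp \Big ( -\frac{\tau^2}{8k} \Big ).\]
\end{theorem}

\section{Two-Round Protocols from Low-Rank Matrices}\label{sec:protocol}

In this section we prove the following statement for a general code, and then deduce Theorems~\ref{thm:rounds} and~\ref{thm:main}.

\begin{theorem}\label{thm:general}
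There is an absolute constant $c$ for which the following holds.
Let $G$, $D$, and $M$ be as in Theorem~\ref{thm:main}, and suppose that there is a $(k,\ell,\delta)$-code with $k \geq (D/\delta)^c \cdot \ln(2\ell)$. Then,
\[ Q_2(G) \leq 10 \log_2 \ell + 6 \log_2 D + O(1).\]
\end{theorem}

\subsection{Balancing the Decoders}

We start by repeating every message bit in many random places.
The decoders of the different bits can then be made to look alike. Their first queries have exactly the same distribution, and the joint distributions of their other two queries are close in operator norm.

\begin{lemma}\label{lemma:balance}
Let $N \geq 1$ be an integer, let $0<\eps \leq 1$, and suppose that there is a $(k,\ell,\delta)$-code with
\begin{equation}\label{eq:k}
k \geq 1600 \cdot N^2 \eps^{-2} \delta^{-4} \cdot \ln(4N\ell).
\end{equation}
Then there are a map $F:\{\pm 1\}^N \rightarrow \{\pm 1\}^\ell$, distributions $\mu_1,\ldots,\mu_N$ on $[\ell]^3$, a distribution $\pi$ on $[\ell]$, and a matrix $P \in \R^{\ell \times \ell}$ with $\|P\| \leq 2/\delta$, such that for every $i \in [N]$,
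\begin{enumerate}
  \item\label{itm:decode} $F(b)_s \cdot F(b)_t \cdot F(b)_u = b_i$ for all $b \in \{\pm 1\}^N$ and all $(s,t,u)$ in the support of $\mu_i$,
  \item\label{itm:marginal} the first entry of a triple drawn from $\mu_i$ has distribution $\pi$, and
  \item\label{itm:norm} the matrix $P_i$ defined by $(P_i)_{t,u} = \ell \cdot \sum_{s} \mu_i(s,t,u)$ satisfies $\|P_i-P\| \leq \eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ and $T_1,\ldots,T_k$ form the given code.
For $s \in [\ell]$, let $I_s$ be the set of indices $j$ such that $T_j$ has a triple starting with $s$. Such a triple is unique, so $\sum_s |I_s| \geq \delta k \ell$.
Call $s$ {\em heavy} if $|I_s| \geq \delta k/2$, and delete from the sets $T_j$ all the triples whose first entry is not heavy. Then
\[ W := \sum_{s \text{ heavy}} |I_s| \geq \frac{\delta k \ell}{2}.\]
Let $A_j$ be the $\ell \times \ell$ matrix with a one in position $(t,u)$ for every remaining triple $(s,t,u) \in T_j$, and with zeros elsewhere.
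It has at most one nonzero entry in each row and column, so $\|A_j\| \leq 1$.
Define $P = \frac{\ell}{W} \sum_{j} A_j$, and notice that $\|P\| \leq \ell k/W \leq 2/\delta$.

Put $\eta = \eps \delta^2/14$ and $\tau = \eta k/N$, and choose a function $g:[k] \rightarrow [N]$ uniformly at random.
Write $I_{s,i} = I_s \cap g^{-1}(i)$. We claim that with positive probability, for all $i \in [N]$ and $s \in [\ell]$,
\begin{equation}\label{eq:good}
\Big | |I_{s,i}| - \frac{|I_s|}{N} \Big | \leq \tau \qquad \mbox{and} \qquad \Big \| \sum_{j \in g^{-1}(i)} A_j - \frac{1}{N} \sum_{j=1}^{k} A_j \Big \| \leq \tau.
\end{equation}
Indeed, each difference is a sum of $k$ independent mean-zero terms of norm at most $1$.
By Theorem~\ref{thm:Hoeffding}, applied in dimensions $1$ and $\ell$, the probability that some inequality fails is at most
\[ 4N\ell \cdot \exp \Big (-\frac{\tau^2}{8k} \Big ) = 4N\ell \cdot \exp \Big ( -\frac{\eps^2 \delta^4 k}{1568 N^2} \Big ),\]
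which is smaller than $1$ by~\eqref{eq:k}. Fix a function $g$ that satisfies~\eqref{eq:good}.
For a heavy $s$, the ratio $N|I_{s,i}|/|I_s|$ differs from $1$ by at most $2\eta/\delta \leq 1/2$. Hence $I_{s,i}$ is nonempty and
\begin{equation}\label{eq:ratio}
\Big | \frac{|I_s|}{N |I_{s,i}|} -1 \Big | \leq \frac{4\eta}{\delta}.
\end{equation}

Define $F(b) = C(b_{g(1)},\ldots,b_{g(k)})$, and let $\pi$ assign probability $|I_s|/W$ to every heavy $s$.
To sample from $\mu_i$, draw $s$ from $\pi$, draw $j$ uniformly from $I_{s,i}$, and output the triple of $T_j$ that starts with $s$.
Items~\ref{itm:decode} and~\ref{itm:marginal} hold by construction.

For Item~\ref{itm:norm}, consider the matrix $\widetilde{P}_i = \frac{N\ell}{W} \sum_{j \in g^{-1}(i)} A_j$.
By~\eqref{eq:good},
\[ \|\widetilde{P}_i - P\| \leq \frac{N \ell \tau}{W} \leq \frac{2\eta}{\delta},\]
and in particular $\|\widetilde{P}_i\| \leq 3/\delta$.
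A remaining triple $(s,t,u) \in T_j$ with $g(j)=i$ contributes $\frac{N\ell}{W}$ to the $(t,u)$ entry of $\widetilde{P}_i$ and contributes $\frac{\ell |I_s|}{W |I_{s,i}|}$ to the same entry of $P_i$.
By~\eqref{eq:ratio}, the absolute values of the entries of $P_i-\widetilde{P}_i$ are bounded by the corresponding entries of the non-negative matrix $\frac{4\eta}{\delta} \widetilde{P}_i$.
Such a bound passes to operator norms, so
\[ \|P_i-P\| \leq \frac{4\eta}{\delta} \cdot \frac{3}{\delta} + \frac{2\eta}{\delta} \leq \frac{14\eta}{\delta^2} = \eps. \qedhere\]
\end{proof}

\subsection{Measuring the Error of a Fingerprint}

To apply a binary code to a real matrix, we represent its rows by strings of signs. An exact protocol cannot ignore the rounding error, so we keep track of it.

\begin{lemma}\label{lemma:digits}
Let $L \in [-B,B]^{V \times V}$ be a matrix of rank $\kappa \geq 1$, and let $m \geq 1$ be an integer.
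Then there are vectors $b(x) \in \{\pm 1\}^{\kappa m}$, $\rho(x) \in [-1,1]^\kappa$, $\alpha(y) \in \R^{\kappa m}$, and $a(y) \in [-B,B]^\kappa$, such that for all $x,y \in V$ we have $\sum_i |\alpha_i(y)| \leq \kappa B$ and
\begin{equation}\label{eq:digits}
L_{x,y} = \langle b(x),\alpha(y) \rangle + 2^{-m} \cdot \langle \rho(x),a(y) \rangle.
\end{equation}
\end{lemma}

\begin{proof}
Choose a $\kappa \times \kappa$ submatrix of $L$ whose determinant has maximum absolute value. Let $x_1,\ldots,x_\kappa$ be its rows, and put $a_h(y) = L_{x_h,y}$.
These rows span all the rows of $L$, so $L_{x,y} = \sum_{h} \lambda_h(x) a_h(y)$ for some coefficients $\lambda_h(x)$. Cramer's rule and the choice of the submatrix give $|\lambda_h(x)| \leq 1$.

Every $\lambda \in [-1,1]$ can be written as $(b+\lambda')/2$ with $b \in \{\pm 1\}$ and $\lambda' \in [-1,1]$. Repeating this $m$ times, we get
\[ \lambda_h(x) = \sum_{p=1}^{m} 2^{-p} b_{(h,p)}(x) + 2^{-m} \rho_h(x)\]
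with $b_{(h,p)}(x) \in \{\pm 1\}$ and $|\rho_h(x)| \leq 1$. It remains to set $\alpha_{(h,p)}(y) = 2^{-p} a_h(y)$.
\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}\label{lemma:observable}
Under the assumptions of Theorem~\ref{thm:general}, with $c$ sufficiently large, there are an integer $\ell' \leq (D+2)\ell+2$, unit vectors $\beta_x \in \R^\ell$ and $\varphi_x \in \R^{\ell'}$, and symmetric matrices $H_y \in \R^{\ell' \times \ell'}$ with $\|H_y\| \leq 1/3$, such that for all $x,y \in V$,
\[ \langle \varphi_x, H_y \varphi_x \rangle = (1-M_{x,y}) \cdot \langle \beta_x,\beta_y \rangle.\]
\end{lemma}

\begin{proof}
Let $L = J-M$. Its diagonal is zero, its entries are bounded by $D+1$ in absolute value, and its rank $\kappa$ is at most $D+1$. Since $G$ has an edge, $\kappa \geq 1$. Put
\[ \Lambda = (D+1)^2, \qquad m = \lceil \log_2 (36\Lambda/\delta) \rceil, \qquad N = \kappa m, \qquad \eps = \frac{1}{18\Lambda}.\]
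Both $N$ and $1/\eps$ are bounded by fixed powers of $D/\delta \geq 3$, and $\ln(4N\ell) \leq \log_2(4N) \cdot \ln(2\ell)$. Hence~\eqref{eq:k} holds when $c$ is a sufficiently large absolute constant.
Apply Lemma~\ref{lemma:balance} with $N$ and $\eps$, and apply Lemma~\ref{lemma:digits} to $L$ and $m$.

Abbreviate $F_s(x) = F(b(x))_s$, and define the unit vectors
\[ \beta_x = \big (\sqrt{\pi(s)} \cdot F_s(x) \big )_{s \in [\ell]} \qquad \mbox{and} \qquad f_x = \big ( F_s(x)/\sqrt{\ell} \big )_{s \in [\ell]}.\]
Let $\Delta_y$ be the diagonal matrix with entries $F_1(y),\ldots,F_\ell(y)$.
By Item~\ref{itm:decode} of Lemma~\ref{lemma:balance}, every triple in the support of $\mu_i$ satisfies $F_t(x)F_u(x) = b_i(x)F_s(x)$, and likewise for $y$. Together with Item~\ref{itm:marginal}, this gives
\begin{align}\label{eq:key}
\langle f_x, \Delta_y P_i \Delta_y f_x \rangle
&= \expectation_{(s,t,u) \sim \mu_i} \big [ F_t(x)F_u(x)F_t(y)F_u(y) \big ] \nonumber \\
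&= b_i(x)b_i(y) \cdot \expectation_{s \sim \pi} \big [F_s(x)F_s(y) \big ]
= b_i(x)b_i(y) \cdot \langle \beta_x,\beta_y \rangle.
\end{align}
Note that the last factor does not depend on $i$. Now define
\[ K_y = \Delta_y \Big ( \sum_{i=1}^{N} \alpha_i(y) b_i(y) P_i \Big ) \Delta_y.\]
By~\eqref{eq:key},
\begin{equation}\label{eq:K}
\langle f_x, K_y f_x \rangle = \langle b(x),\alpha(y) \rangle \cdot \langle \beta_x,\beta_y \rangle.
\end{equation}

We claim that $K_y$ has small norm. Since $L_{y,y}=0$, it follows from~\eqref{eq:digits} that $|\langle b(y),\alpha(y) \rangle| \leq 2^{-m}\Lambda$.
The matrix $\Delta_y$ is orthogonal, so writing $P_i = P+(P_i-P)$ and using Item~\ref{itm:norm}, we obtain
\[ \|K_y\| \leq |\langle b(y),\alpha(y) \rangle| \cdot \|P\| + \eps \sum_{i=1}^{N} |\alpha_i(y)| \leq \frac{2^{1-m}\Lambda}{\delta} + \eps \Lambda \leq \frac{1}{9}.\]

The rounding error is small enough to be handled directly. Define vectors in $\R^{\kappa \ell}$ by
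\[ \theta_x = \frac{1}{\sqrt{\kappa}} \cdot \rho(x) \otimes \beta_x \qquad \mbox{and} \qquad \omega_y = 2^{-m}\sqrt{\kappa} \cdot a(y) \otimes \beta_y.\]
They satisfy $\|\theta_x\| \leq 1$, $\|\omega_y\| \leq 2^{-m}\Lambda \leq 1/9$, and
\begin{equation}\label{eq:rest}
\langle \theta_x,\omega_y \rangle = 2^{-m} \cdot \langle \rho(x),a(y) \rangle \cdot \langle \beta_x,\beta_y \rangle.
\end{equation}

Finally, put $\ell' = (\kappa+1)\ell+2$ and consider the unit vector
\[ \varphi_x = \frac{1}{\sqrt{3}} \Big ( f_x,~ 1,~ \theta_x,~ \sqrt{1-\|\theta_x\|^2} \Big ) \in \R^\ell \oplus \R \oplus \R^{\kappa \ell} \oplus \R.\]
Let $H_y$ be the symmetric matrix of the quadratic form
\[ (f,\lambda,\theta,\lambda') \mapsto 3 \langle f,K_y f \rangle + 3\lambda \langle \theta,\omega_y \rangle.\]
On a unit vector this form has absolute value at most $\frac{1}{3}(\|f\|^2+|\lambda| \cdot \|\theta\|) \leq \frac{1}{3}$, hence $\|H_y\| \leq 1/3$.
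Its value at $\varphi_x$ is the sum of~\eqref{eq:K} and~\eqref{eq:rest}, which by~\eqref{eq:digits} equals $L_{x,y} \cdot \langle \beta_x,\beta_y \rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

When $x=y$, the observable of Lemma~\ref{lemma:observable} has expectation zero, but it need not annihilate Alice's state. Subtracting it from the projection onto that state may therefore give a matrix of norm greater than $1$.
We avoid this by squaring the expectation. The square can be represented on two copies of the state by a matrix that does annihilate them when $x=y$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\beta_x$, $\varphi_x$, and $H_y$ from Lemma~\ref{lemma:observable}, and define the unit vectors
\[ \psi_x = \beta_x \otimes \varphi_x \qquad \mbox{and} \qquad \Psi_x = \psi_x \otimes \psi_x \otimes \varphi_x.\]
Fix $y \in V$, and put
\[ A = I \otimes H_y, \qquad h = A\psi_y, \qquad \Pi = \psi_y \psi_y^T, \qquad Y = h \psi_y^T + \psi_y h^T, \qquad A' = A-Y.\]
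For every $x$ we have $\langle \psi_x,A\psi_x \rangle = (1-M_{x,y}) \langle \beta_x,\beta_y \rangle$. Taking $x=y$ shows that $h$ is orthogonal to $\psi_y$.
It follows that $\|Y\| = \|h\| \leq 1/3$ and that $A' = (I-\Pi)A(I-\Pi)$, so $\|A'\| \leq 1/3$ as well.

Consider the symmetric matrix
\[ Z = A' \otimes (A'+2Y) + 4 \cdot hh^T \otimes \Pi.\]
Its norm is at most $\frac{1}{3}+\frac{4}{9} < 1$. Since both $A'$ and $hh^T$ annihilate $\psi_y$, we have
\begin{equation}\label{eq:kill}
Z(\Pi \otimes I) = (\Pi \otimes I)Z = 0.
\end{equation}
For $x \in V$, write $\sigma = \langle \psi_x,A'\psi_x \rangle$ and $\sigma' = \langle \psi_x,Y\psi_x \rangle = 2 \langle h,\psi_x \rangle \langle \psi_y,\psi_x \rangle$. Then
\begin{align}\label{eq:square}
\langle \psi_x \otimes \psi_x, Z(\psi_x \otimes \psi_x) \rangle
&= \sigma(\sigma+2\sigma')+(\sigma')^2 \nonumber \\
&= \langle \psi_x,A\psi_x \rangle^2 = (1-M_{x,y})^2 \cdot \langle \beta_x,\beta_y \rangle^2.
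\end{align}

Bob's matrix is
\[ U_y = \Pi \otimes I \otimes I - Z \otimes \varphi_y \varphi_y^T.\]
By~\eqref{eq:kill}, it is the identity on the range of $\Pi \otimes I \otimes I$, and it acts on the orthogonal complement of that range with norm at most $\|Z\|$. Hence $\|U_y\| \leq 1$.
Using~\eqref{eq:square} and $\langle \psi_x,\psi_y \rangle = \langle \beta_x,\beta_y \rangle \langle \varphi_x,\varphi_y \rangle$, we get that for all $x,y \in V$,
\[ \langle \Psi_x,U_y\Psi_x \rangle = \langle \beta_x,\beta_y \rangle^2 \cdot \langle \varphi_x,\varphi_y \rangle^2 \cdot \big ( 1-(1-M_{x,y})^2 \big ).\]
This equals $1$ if $x=y$. If $x$ and $y$ are adjacent then $M_{x,y}=0$, so it equals $0$.
The vectors $\Psi_x$ have dimension $\ell^2 (\ell')^3 = O(\ell^5 D^3)$, and the theorem follows from Lemma~\ref{lemma:protocol}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rounds} and~\ref{thm:main}}

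It remains to substitute Efremenko's codes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell(k)$ be the length of the $(k,\ell,\frac{1}{2})$-code of Lemma~\ref{lemma:Efremenko}. There is an absolute integer $k_0 \geq 3$ such that $\ln(2\ell(k)) \leq \sqrt{k}$ for all $k \geq k_0$.
Take $k = \max(k_0, \lceil (2D)^{2c} \rceil)$, where $c$ is the constant of Theorem~\ref{thm:general}.
Then $k \geq (2D)^c \sqrt{k} \geq (2D)^c \ln(2\ell(k))$, so that theorem applies. Since $\log k = O(\log D)$, it gives
\[ Q_2(G) \leq O(\log \ell(k) + \log D) \leq \exp \big ( O(\sqrt{\log D \log \log D}) \big ). \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
If $Q(G) \leq q$, then Lemma~\ref{lemma:rank} provides a matrix as in Theorem~\ref{thm:main} with $D=4^q$. For this value, $\log D \log \log D = O(q \log q)$.
\end{proof}

\begin{remark}
The protocol that we start from need not be exact.
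Suppose that a $q$-qubit protocol without prior entanglement, with $q \geq 2$, accepts all equal pairs with the same probability $p$ and all adjacent pairs with the same probability $p'$, where $|p-p'| \geq 2^{-q}$.
If $M$ is its matrix of acceptance probabilities, then Theorem~\ref{thm:main} applies to $(M-p'J)/(p-p')$ with $D=4^q+1$. Thus the conclusion of Theorem~\ref{thm:rounds} still holds.
\end{remark}

\begin{remark}\label{remark:entries}
No function of the ordinary minrank bounds $Q$.
To see this, first observe that a matrix $M$ as in Theorem~\ref{thm:main} yields $\log_2 \chi(G) = O(D \log D)$.
Indeed, apply Lemma~\ref{lemma:digits} to $L=J-M$ with the least $m$ such that $2^m > 2(D+1)^2$. If $b(x)=b(y)$ then $|L_{x,y}| = |L_{x,y}-L_{y,y}| < 1$, so $x \mapsto b(x)$ is a proper coloring.
By Lemma~\ref{lemma:rank}, this gives $\log_2 \chi(G) \leq 2^{O(Q(G))}$ for every graph.

Now let $G$ be the shift graph whose vertices are the pairs $(i,j) \in [n]^2$ with $i \neq j$, where $(i,j)$ and $(i',j')$ are adjacent if $j=i'$ or $j'=i$.
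The matrix with entries $(j-i')(j'-i)/(j-i)^2$ shows that $\minrank_\R(\overline{G}) \leq 4$.
In a proper coloring, the color of $(i,j)$ appears on no pair that starts with $j$, so different elements of $[n]$ see different sets of colors on the pairs that start with them. Hence $\chi(G) \geq \log_2 n$, and $Q(G)$ tends to infinity with $n$.
\end{remark}

\section{Hamming Distances and Locally Decodable Codes}\label{sec:applications}

\subsection{Proof of Theorem~\ref{thm:Hamming}}

A single distance is described by one linear equation in the inner product of the inputs, and this gives the required matrix.

\begin{proof}[Proof of Theorem~\ref{thm:Hamming}]
Identify the strings with the vectors of $\{\pm 1\}^n$, so that the Hamming distance between $x$ and $y$ is $(n-\langle x,y \rangle)/2$.
For $d \in S$, consider the matrix
\[ M_{x,y} = 1-\frac{n-\langle x,y \rangle}{2d}.\]
Its rank is at most $n+1$ and its entries lie in $[-n,1]$. It has ones on the diagonal and vanishes on the pairs at distance $d$.
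By Theorem~\ref{thm:main} with $D=n+1$, the graph $H(n,\{d\})$ has an exact two-round protocol with $\exp(O(\sqrt{\log n \log \log n}))$ qubits.

Run these protocols in parallel for all $d \in S$, and answer ``equal'' if all of them do.
Equal inputs are accepted with certainty, and inputs at distance $d \in S$ are rejected with certainty by the protocol for $d$.
\end{proof}

For the lower bound mentioned after Theorem~\ref{thm:Hamming}, note that the strings supported on the first $s$ coordinates form a clique of size $2^s$ in $H(n,[s])$. The matrix of Lemma~\ref{lemma:rank} then contains an identity matrix of that size, hence $Q(H(n,[s])) \geq s/2$.

\subsection{Proof of Theorem~\ref{thm:barrier}}

Here we apply Theorem~\ref{thm:general} to the hypothetical codes in place of Efremenko's.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put $D = \max(3,\bminrank(\overline{G}))$. As $G$ has an edge, $\bminrank(\overline{G}) \geq 2$, and so $\log D = O(\log \bminrank(\overline{G}))$.
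By the assumption and Claim~\ref{claim:KT}, for every $k$ there is a $(k,\ell,\delta/9)$-code with $\ell \leq 3(2k)^a$.
Take $k = D^{c'}$, where $c'$ is a sufficiently large integer depending only on $a$ and $\delta$. Then $k \geq (9D/\delta)^c \ln(2\ell)$ and $\log \ell = O(\log D)$.
Lemma~\ref{lemma:rank} and Theorem~\ref{thm:general} now yield
\[ \tfrac{1}{2} \log_2 \bminrank(\overline{G}) \leq Q(G) \leq Q_2(G) \leq O(\log \bminrank(\overline{G})). \qedhere\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM21}
M.~Alishahi and F.~Meunier.
\newblock Topological bounds for graph representations over any field.
\newblock {\em SIAM J. Discrete Math.}, 35(1), 2021. arXiv:1909.06823.

\bibitem{ABMSV24}
R.~Allerstorfer, H.~Buhrman, A.~May, F.~Speelman, and P.~Verduyn~Lunel.
\newblock Relating non-local quantum computation to information theoretic cryptography.
\newblock {\em Quantum}, 8, 2024.

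\bibitem{AGKM23}
O.~Alrabiah, V.~Guruswami, P.~K. Kothari, and P.~Manohar.
\newblock A near-cubic lower bound for 3-query locally decodable codes from semirandom {CSP} refutation.
\newblock In {\em STOC}, 2023.

\bibitem{BRdW08}
A.~Ben-Aroya, O.~Regev, and R.~de~Wolf.
\newblock A hypercontractive inequality for matrix-valued functions with applications to quantum computing and {LDCs}.
\newblock In {\em FOCS}, 2008.

\bibitem{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemp. Math.}, 305:53--74, 2002.

\bibitem{BBLPS15}
J.~Bri\"et, H.~Buhrman, D.~Leung, T.~Piovesan, and F.~Speelman.
\newblock Round elimination in exact communication complexity.
\newblock In {\em TQC}, 2015. arXiv:1812.09290.

\bibitem{BDG19}
J.~Bri\"et, Z.~Dvir, and S.~Gopi.
\newblock Outlaw distributions and locally decodable codes.
\newblock {\em Theory Comput.}, 15, 2019.

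\bibitem{BNR12}
J.~Bri\"et, A.~Naor, and O.~Regev.
\newblock Locally decodable codes and the failure of cotype for projective tensor products.
\newblock {\em Electron. Res. Announc. Math. Sci.}, 19:120--130, 2012.

\bibitem{BZ17}
J.~Bri\"et and J.~Zuiddam.
\newblock On the orthogonal rank of {C}ayley graphs and impossibility of quantum round elimination.
\newblock {\em Quantum Inf. Comput.}, 17, 2017. arXiv:1608.06113.

\bibitem{BCWW01}
H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf.
\newblock Quantum fingerprinting.
\newblock {\em Phys. Rev. Lett.}, 87:167902, 2001.

\bibitem{BCW98}
H.~Buhrman, R.~Cleve, and A.~Wigderson.
\newblock Quantum vs. classical communication and computation.
\newblock In {\em STOC}, 1998.

\bibitem{Efremenko12}
K.~Efremenko.
\newblock 3-query locally decodable codes of subexponential length.
\newblock {\em SIAM J. Comput.}, 41(6):1694--1703, 2012.

\bibitem{Grolmusz00}
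V.~Grolmusz.
\newblock Superpolynomial size set-systems with restricted intersections mod 6 and explicit {R}amsey graphs.
\newblock {\em Combinatorica}, 20(1):71--86, 2000.

\bibitem{Haemers81}
W.~Haemers.
\newblock An upper bound for the {S}hannon capacity of a graph.
\newblock In {\em Algebraic Methods in Graph Theory}, pages 267--272. North-Holland, 1981.

\bibitem{Haviv19}
I.~Haviv.
\newblock Topological bounds on the dimension of orthogonal representations of graphs.
\newblock {\em European J. Combin.}, 81:84--97, 2019. arXiv:1811.11488.

\bibitem{KT00}
J.~Katz and L.~Trevisan.
\newblock On the efficiency of local decoding procedures for error-correcting codes.
\newblock In {\em STOC}, 2000.

\bibitem{KdW04}
I.~Kerenidis and R.~de~Wolf.
\newblock Exponential lower bound for 2-query locally decodable codes via a quantum argument.
\newblock {\em J. Comput. Syst. Sci.}, 69(3):395--420, 2004.

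\bibitem{KNTZ07}
H.~Klauck, A.~Nayak, A.~Ta-Shma, and D.~Zuckerman.
\newblock Interaction in quantum communication.
\newblock {\em IEEE Trans. Inform. Theory}, 53(6), 2007. arXiv:quant-ph/0603135.

\bibitem{Kremer95}
I.~Kremer.
\newblock Quantum communication.
\newblock Master's thesis, Hebrew University of Jerusalem, 1995.

\bibitem{LVW17}
T.~Liu, V.~Vaikuntanathan, and H.~Wee.
\newblock Conditional disclosure of secrets via non-linear reconstruction.
\newblock In {\em CRYPTO}, 2017.

\bibitem{Lovasz79}
L.~Lov\'asz.
\newblock On the {S}hannon capacity of a graph.
\newblock {\em IEEE Trans. Inform. Theory}, 25(1):1--7, 1979.

\bibitem{Tropp12}
J.~A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{deWolf}
R.~de~Wolf.
\newblock {\em Quantum Computing and Communication Complexity}.
\newblock PhD thesis, University of Amsterdam, 2001.

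\bibitem{Yao93}
A.~C.-C. Yao.
\newblock Quantum circuit complexity.
\newblock In {\em FOCS}, 1993.

\bibitem{Yekhanin08}
S.~Yekhanin.
\newblock Towards 3-query locally decodable codes of subexponential length.
\newblock {\em J. ACM}, 55(1), 2008.

\end{thebibliography}

\end{document}
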